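# Universal Confidence Sets – Sharp Bounds for the Optimal Value of a Convex Program with Estimated Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a convex program on a compact subset of $\mathbb R^p$ whose objective and $m$ constraint functions are observed in Gaussian white noise. We construct a confidence interval for the optimal value which is valid for every sample size and requires no smoothness constant, Slater point, growth function or continuity function. At every feasible program its length matches, with high probability, a lower bound for all valid intervals. The loss is a factor 2 in the length and a factor $C_p(1+\log(m+1))$ in the sample size, with no logarithm of the sample size. The optimal length is described by an explicit tightened program. When it is finite, the method also yields a feasible, nearly optimal decision and a bound for the size of a confidence set for the solutions. For the diameter of such sets we show that a single estimated constraint can make the local modulus of continuity unattainable.

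**Keywords:** universal confidence sets, optimal value, estimated constraints, local modulus of continuity

**MSC:** 90C15, 90C25, 90C31, 62G15

## 1 Introduction

Following Pflug [12], Vogel [17] derived confidence sets for the constraint set, the optimal value and the solution set of a decision problem which hold for each sample size. They require a uniform error bound for the estimated functions and knowledge of a growth function and a continuity function of the true problem. In [18] she replaced this knowledge by estimates, or avoided it by relaxing and tightening the estimated inequalities. She also asked how the quality of the resulting sets can be judged.

Two difficulties remain. A uniform error bound for a nonparametric estimate still requires knowledge about the true functions, such as smoothness constants. Moreover, a gap between an inner and an outer approximation does not tell us whether another method could have done better.

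We settle both points for the optimal value of convex programs observed in white noise. Replace the objective and each constraint function $g$ by

$$g^{[\delta]}(x)=\min_E\Big\{\frac1{|E|}\int_E g+\frac{\delta}{|E|^{1/2}}\Big\},$$

where $E$ ranges over the ellipsoids in the domain with centre $x$. Let $\lambda(\delta)$ be the resulting increase of the optimal value. Then, for sample size $n$ and error probability $e^{-\kappa}$, $\kappa\ge1$, the following holds at every feasible program.

- Every confidence interval which is valid for all convex programs has length at least $\lambda(c\sqrt{\kappa/n})$, with probability at least $1-e^{-\kappa}-e^{-\kappa/4}$.
- One such interval, the same for all programs, has length at most $2\lambda(C\sqrt{(\kappa+\log(m+1))/n})$, with probability at least $1-e^{-\kappa}$.

Here $c$ and $C$ depend only on the dimension. The value $\lambda=\infty$ describes the cases in which feasibility cannot be certified. Our interval is defined by inverting a test. We do not give an efficient algorithm, and our constants grow quickly with the dimension.

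The closest earlier results concern one convex function of one variable. Cai, Low and Xia [5] obtained intervals for its value at a point which are optimal at each function. Cai, Chen and Zhu [4] did the same for its minimum and minimizer, and Chen [6] treated additive functions. Their benchmark is a local version of the modulus of continuity of Donoho and Liu [9]. Multivariate confidence bands which adapt to smoothness and intrinsic dimension are given in [7].

For optimization problems, [11] gives finite-sample bounds for optimal values based on sample averages, and [3] gives asymptotic intervals for linear programs with estimated coefficients. Adaptive confidence sets for minimizers are studied in [15]. To our knowledge, optimality at each instance has not been obtained before for nonparametrically estimated constraints.

We use several known ideas. Confidence regions defined by residuals on all scales appear in [8] and [10]. Raising a convex function to an affine one is the device behind the lower bounds in [4] and [5]. Our ellipsoids are analogues of Macbeath regions, see [1], and the midpoint argument in Lemma 4 resembles Robinson's error bound [13].

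The new step is that each candidate program is tested most strictly near ellipsoids determined by that candidate itself. A stability argument then bounds the distance between the ellipsoids of two accepted programs by the logarithm of the available signal. This removes the usual factor $\log n$.

Section 2 contains the model and the concentration condition. Section 3 introduces $\lambda$ and proves the lower bound. The main theorem is in section 4, and section 5 treats the solution set.

## 2 Universal Confidence Sets

Let $D\subset\mathbb R^p$ be a compact convex set with volume $|D|=1$, and let $Q_0\subset D$ be a known nonempty compact convex set. A *program* is a tuple $h=(h^0,\dots,h^m)$, $m\ge0$, of continuous convex functions on $D$. It stands for the problem

$$\min_{x\in\Gamma(h)}h^0(x),\qquad \Gamma(h):=\{x\in Q_0:\ h^j(x)\le0,\ j=1,\dots,m\}.$$

Its optimal value is $\Phi(h)$, with $\Phi(h)=\infty$ if $\Gamma(h)=\emptyset$, and its solution set is $\Psi(h)$. For the true program $h_0$ we write $\Gamma_0,\Phi_0,\Psi_0$. We put $\|h\|^2=\sum_i\int_D(h^i)^2$. Unless stated otherwise, constants depend only on $p$.

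Let $B$ be the unit ball. A *window* is an ellipsoid $E=x+MB\subset D$ with $M$ symmetric and positive definite. If $M$ is only semidefinite, we call $E$ *degenerate*. In both cases $g(E)$ denotes the mean of $g(x+Mu)$ over $u\in B$. For convex $g$ we have $g(x)\le g(E)$, and $g(E)$ is convex in $(x,M)$.

The data provide estimates $h_n^i(E)$ of the means $h_0^i(E)$. We consider two models.

**(W)** We observe $dY^i=h_0^i\,dx+n^{-1/2}dW^i$ on $D$, with independent standard white noises $W^i$. We put $h_n^i(E)=Y^i(E)/|E|$, using a version which is continuous in $E$.

**(R)** We observe i.i.d. vectors $(X_k,Y_k^0,\dots,Y_k^m)$, $k\le n$, where $X_k$ is uniform on $D$, $|Y^i_k|\le1$ and $\mathbb E(Y_k^i\mid X_k)=h_0^i(X_k)$. Here $h_n^i(E)$ is $(n|E|)^{-1}\sum_kY_k^i1_E(X_k)$, truncated to $[-1,1]$.

Our upper bounds hold in both models. The lower bounds are proved in (W).

**Definition.** An upper bound or an interval for $\Phi_0$, or a superset for $\Psi_0$, is *universal at level $\kappa$* if for every program $h_0$ it fails with probability at most $e^{-\kappa}$.

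In the terminology of [18], the tail behavior function is $\mathcal H(\kappa)=e^{-\kappa}$. We assume $\kappa\ge1$ throughout. Probabilities of failure are outer probabilities, so that no measurability assumptions on the procedures are needed.

Besides Helly's theorem we use three classical facts, see [14].

- A convex body contains an ellipsoid with at least $p^{-p}$ times its volume (John).
- A convex body $V=-V$ contains a centred ellipsoid $J$ with $V\subset\sqrt p\,J$ (John).
- If $y$ is the centroid of a compact convex set $Q$ in its affine hull, then $y-(x-y)/p\in Q$ for all $x\in Q$.

For an ellipsoid $E$, let $aE$ be its dilation by $a$ about its centre. For nondegenerate ellipsoids define

$$\rho(E,F):=\log\min\{a\ge1:\ E\subset aF,\ F\subset aE\}.$$

**Lemma 1.** (i) $\rho$ is an affinely invariant metric.

(ii) If $E\subset F$, then $\rho(E,F)\le\log(2p|F|/|E|)$.

(iii) For $k\ge1$, the windows within distance $k$ of a given window are covered by at most $e^{ck}$ balls of radius 1 centred at windows.

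**Proof.** (i) The triangle inequality follows once we know that $E\subset F$ implies $aE\subset aF$ for $a\ge1$. We may take $F=B$. If $x+MB\subset B$, then $MB\subset B$ by symmetry. Hence $x+aMB\subset B+(a-1)B=aB$.

(ii) Take $E=B$ and $x\in F$. The cone with apex $x$ over the equatorial disc orthogonal to $x$ lies in $F$. Its volume is at least $|x||B|/(2p)$.

(iii) Map the given window to $B$. The ellipsoids in question satisfy $|x|\le e^k$ and $e^{-k}I\preceq M\preceq e^kI$. Two of them with $|x-x'|+\|M-M'\|\le e^{-k}$ have distance at most $\log2$. A volume comparison in the parameter space therefore bounds the size of a maximal 1-separated family by $e^{ck}$. □

The uniform concentration assumption of [17] and [18] is replaced by the following condition, which involves no bias term.

**(C)** There is $\beta_{n,\kappa}>0$ such that, for all fixed windows $H^0,\dots,H^m$, with probability at least $1-e^{-\kappa}$,

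$$|E|^{1/2}|h_n^i(E)-h_0^i(E)|\le\beta_{n,\kappa}\big(1+\rho(E,H^i)\big)\quad\text{for all } i \text{ and all windows }E.$$

**Lemma 2.** In (W) and (R), condition (C) holds with $\beta_{n,\kappa}=c_0\sqrt{(\kappa+\log(m+1))/n}$.

**Proof.** Fix $i$ and a window $F$. Let $Z_F$ be the supremum of $(n|E|)^{1/2}|h_n^i(E)-h_0^i(E)|$ over the windows with $\rho(E,F)\le1$. We claim that

$$P(Z_F>c'\sqrt s)\le e^{-s},\qquad s\ge1.$$

These windows lie in $eF$, have volume at least $e^{-p}|F|$, and form a VC class. Hence, before truncation, $\mathbb EZ_F$ is bounded by a constant. This follows from Dudley's entropy bound in (W), and from the VC maximal inequality with envelope $1_{eF}$ in (R) [16, Theorem 2.14.1].

In (W) the claim now follows from Gaussian concentration. In (R), Talagrand's inequality gives the threshold $c''(\sqrt s+s/\sqrt{n|F|})$; see [2] for both inequalities. Truncation only reduces the error, so this proves the claim if $n|F|\ge s$. If $n|F|<s$, truncation gives $Z_F\le2\sqrt{e^ps}$ surely.

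For each integer $k\ge1$, apply the claim to the cover in Lemma 1(iii) around $H^i$, with $s=\kappa+\log(m+1)+(c+1)k$. The total failure probability is at most $e^{-\kappa}\sum_ke^{-k}<e^{-\kappa}$. Each window $E$ is covered for some $k\le1+\rho(E,H^i)$, which gives (C). □

## 3 Tightening

The subset-approximations in [18] tighten each inequality by a constant margin. We let the margin depend on the function and on the point. For continuous convex $g$ and $\delta>0$ put

$$g^{[\delta]}(x):=\inf\{g(E)+\delta|E|^{-1/2}:\ E\text{ is a window with centre }x\}.$$

The pairs $(x,M)$ with $M\succeq0$ and $x+MB\subset D$ form a compact convex set. On it the expression in braces, taken as $\infty$ for singular $M$, is convex and lower semicontinuous, because $-\log\det M$ is convex. Consequently $g^{[\delta]}$ is a proper lower semicontinuous convex function on $\mathbb R^p$, and the infimum is attained whenever it is finite.

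Let $\Phi^{[\delta]}$ be the optimal value of the true problem with each $h_0^i$ replaced by $(h_0^i)^{[\delta]}$. It is attained if it is finite. For $\Gamma_0\ne\emptyset$ our *benchmark* is the nondecreasing function

$$\lambda(\delta):=\Phi^{[\delta]}-\Phi_0\in[0,\infty].$$

It takes over the role of the continuity function. Put

$$b:=2\sqrt{(p+1)(2p)^p},\qquad \delta_{n,\kappa}:=b^{-1}\sqrt{\kappa/(2n)}.$$

**Theorem 1.** Let $\Gamma_0\neq\emptyset$.

(i) For every real $s<\Phi^{[\delta]}$ there is a program $h$ with $\|h-h_0\|\le b\delta$ and $\Phi(h)>s$.

(ii) In (W), every upper bound $U$ which is universal at level $\kappa$ satisfies

$$P\{U<\Phi_0+\lambda(\delta_{n,\kappa})\}\le e^{-\kappa/4}.$$

**Proof.** (i) We first show that every affine function $\ell\le g^{[\delta]}$ satisfies

$$\int_D(\ell-g)_+^2\le4(2p)^p\delta^2.\tag{1}$$

Suppose that $\ell-g$ has maximum $a>0$ at $x_0$, and let $C=\{x\in D:\ell(x)\ge g(x)\}$. By concavity, $\ell-g\ge a/2$ on $(C+x_0)/2$. This set contains a window $E$ with $|E|\ge(2p)^{-p}|C|$. Since $\ell(E)$ is the value of $\ell$ at the centre of $E$, we have

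$$a/2\le\ell(E)-g(E)\le\delta|E|^{-1/2}.$$

Thus $a^2|C|\le4(2p)^p\delta^2$, which implies (1).

Now consider all sets $Q_0\cap\{\ell\le s\}$ with $\ell$ an affine minorant of $(h_0^0)^{[\delta]}$, and all sets $Q_0\cap\{\ell\le0\}$ with $\ell$ an affine minorant of some $(h_0^j)^{[\delta]}$, $j\ge1$. Each tightened function is the supremum of its affine minorants, and $s<\Phi^{[\delta]}$. Hence these compact convex sets have empty intersection. By Helly's theorem, so does a subfamily with at most $p+1$ members.

Let $h^i$ be the maximum of $h_0^i$ and the selected affine functions belonging to index $i$. Then $\Phi(h)>s$, and (1) gives $\|h-h_0\|\le b\delta$.

(ii) In (W), the likelihood ratios $L_{h'},L_{h''}$ of two programs with respect to $h$ satisfy

$$\mathbb E_h(L_{h'}L_{h''})=\exp\big(n\langle h'-h,h''-h\rangle\big).\tag{2}$$

Take $h$ from (i) with $\delta=\delta_{n,\kappa}$, so that $n\|h-h_0\|^2\le\kappa/2$. Universality gives $P_h(U\le s)\le e^{-\kappa}$. By (2) and the Cauchy–Schwarz inequality,

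$$P_{h_0}(U\le s)\le(e^{\kappa/2}e^{-\kappa})^{1/2}=e^{-\kappa/4}.$$

Let $s$ increase to $\Phi^{[\delta]}$. □

## 4 Estimation of the Optimal Value

We fix $n$ and $\kappa$ and write $\beta=\beta_{n,\kappa}$. We shall approach the optimal value by first lowering a common bound for the constraints to zero and then lowering a bound for the objective. The corresponding threshold vectors form the set

$$T:=\{(\infty,\tau,\dots,\tau):\tau\ge0\}\ \cup\ \{(s,0,\dots,0):s\in\mathbb R\},$$

which is totally ordered componentwise. For $t\in T$ and a program $h$ let

$$I(t):=\{i:t_i<\infty\},\qquad Q_h(t):=\{x\in Q_0:\ h^i(x)\le t_i\text{ for all }i\}.$$

For $i\in I(t)$ define the *signal* of a possibly degenerate window by

$$\sigma_h^i(E,t):=(t_i-h^i(E))\,|E|^{1/2}.$$

Let $S_h^i(t)$ be its maximum over all such windows with centre in $Q_h(t)$, and put $S_h^i(t)=0$ if $Q_h(t)$ is empty. Let $\mathcal A_h^i(t)$ be the set of windows with centre in $Q_h(t)$ and signal at least $\beta$.

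For fixed $i$, the sets $\mathcal A_h^i(t)$ are compact and increase with $t$. Therefore the nonempty ones have a common element.

**Definition.** An *$i$-anchor* of $h$ is a window which belongs to every nonempty $\mathcal A_h^i(t)$. If all these sets are empty, every window is an $i$-anchor. A program $h$ is *accepted* if it has anchors $H^0,\dots,H^m$ such that

$$|E|^{1/2}|h_n^i(E)-h^i(E)|\le\beta\big(1+\rho(E,H^i)\big)\quad\text{for all }i\text{ and all windows }E.\tag{3}$$

With $h$ ranging over the accepted programs, we set

$$\Gamma^{sub}_{n,\kappa}:=\bigcap_h\Gamma(h),\qquad \Psi^{sup}_{n,\kappa}:=\bigcup_h\Psi(h),$$

$$\Phi^{(l)}_{n,\kappa}:=\inf_h\Phi(h),\qquad \Phi^{(u)}_{n,\kappa}:=\inf_{x\in\Gamma^{sub}_{n,\kappa}}\ \sup_h h^0(x).$$

The analysis rests on two deterministic lemmas. The first says that windows with nearly maximal signal are close to each other.

**Lemma 3.** Let $g$ be continuous and convex on $D$, let $t\in\mathbb R$, and let $Q\subset\{g\le t\}$ be convex. Let $S$ be the supremum of $(t-g(E))|E|^{1/2}$ over the windows with centre in $Q$. If two such windows $E,F$ have signal at least $s>0$, then

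$$\rho(E,F)\le c_1\big(1+\log(S/s)\big).$$

**Proof.** Let $x,x'$ be the centres of $E,F$. We first claim that

$$\tfrac12\big(g(x+v)+g(x-v)\big)\le g(E)\qquad\text{for }v\in(E-x)/(p+2).\tag{4}$$

We may assume $E-x=B$. The left side is an even convex function $\varphi(v)$ with mean $g(E)$ over $B$. If $w$ is a subgradient at $v$, evenness gives $\varphi(u)\ge\varphi(v)+|w\cdot u|-w\cdot v$. The mean of $|w\cdot u|$ over $B$ is at least $|w|$ times the mean of $u_1^2$, that is, at least $|w|/(p+2)\ge w\cdot v$. This proves (4).

Put $z=(x+x')/2\in Q$ and

$$V:=\{v:\ z\pm v\in D,\ g(z+v)+g(z-v)\le2t\}.$$

This symmetric convex set contains $x-z$. Since $z\pm v$ is the midpoint of $x\pm2v$ and $x'$, by (4) it also contains $(E-x)/(2p+4)$.

Choose a centred ellipsoid $J\subset V\subset\sqrt p\,J$ and let $G=z+J/2$. Then $E\subset aG$ with $a=2(2p+5)\sqrt p$. Convexity gives $g(G)\le(g(z)+t)/2$ and $g(z)\le(g(E)+t)/2$. Therefore

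$$S\ge(t-g(G))|G|^{1/2}\ge\frac s4\Big(\frac{|G|}{|E|}\Big)^{1/2}.$$

Lemma 1(ii) now yields $\rho(E,G)\le\log a+\log(32p\,a^pS^2/s^2)$. The same bound holds for $F$, with the same $G$. □

The second lemma shows that two programs which agree well near the windows of maximal signal have comparable sets $Q(t)$ and comparable signals. Put

$$q:=1+p/2,\qquad\gamma:=\tfrac14(2p+2)^{-q},\qquad\rho_1:=c_1(1+\log(1/\gamma)).$$

**Lemma 4.** Let $h,\tilde h$ be programs, and let $t\in T$ with $Q_h(t)\neq\emptyset$. Let $y$ be the centroid of $Q_h(t)$. For each $i\in I(t)$ assume that $S^i:=S_h^i(t)>0$, let $W^i$ be a window attaining it, and assume

$$|E|^{1/2}|h^i(E)-\tilde h^i(E)|\le\gamma S^i\quad\text{whenever }\rho(E,W^i)\le\rho_1.\tag{5}$$

Then the following holds for all $i\in I(t)$.

(i) $y\in Q_{\tilde h}(t)$, and some window $V^i$ with centre $y$ has signal at least $3\cdot2^q\gamma S^i$ for both $h^i$ and $\tilde h^i$.

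(ii) If $x\in Q_{\tilde h}(t)$, then $z=(x+y)/2$ belongs to $Q_h(t)$, and $h^i(z)\le(t_i+\tilde h^i(x))/2$.

(iii) $S^i_{\tilde h}(t)\le2^{q+1}S^i$.

**Proof.** We suppress the argument $t$ of the signals. For possibly degenerate windows $E,F$, let $[E,F]_\theta$ be the window whose parameters $(x,M)$ are the convex combination of theirs with weights $1-\theta$ and $\theta$. Means are convex in the parameters, and the determinant is monotone. Hence, for any convex function whose means over $E$ and $F$ are at most the threshold,

$$\sigma([E,F]_\theta)\ge\max\{(1-\theta)^q\sigma(E),\ \theta^q\sigma(F)\}.\tag{6}$$

(i) Let $w^i$ be the centre of $W^i$, and let $x^i=y-(w^i-y)/p\in Q_h(t)$. The window $V^i=[W^i,\{x^i\}]_{p/(p+1)}$ has centre $y$. By (6),

$$\sigma_h^i(V^i)\ge(p+1)^{-q}S^i=4\cdot2^q\gamma S^i.$$

Lemma 3 gives $\rho(V^i,W^i)<\rho_1$. By (5), $\sigma^i_{\tilde h}(V^i)\ge3\cdot2^q\gamma S^i$. In particular $\tilde h^i(y)\le\tilde h^i(V^i)<t_i$.

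For (ii) and (iii), let $x\in Q_{\tilde h}(t)$. For each $i\in I(t)$ take a possibly degenerate window $F^i$ with centre $x$ and $\tilde h^i(F^i)\le t_i$. For $0\le\theta\le1/2$, the windows $E_\theta^i=[V^i,F^i]_\theta$ are nondegenerate and have the common centre $y_\theta=(1-\theta)y+\theta x\in Q_0$. By (6), $\sigma_{\tilde h}^i(E^i_\theta)\ge3\gamma S^i$. Consider

$$\Theta:=\{\theta\in[0,\tfrac12]:\ y_\theta\in Q_h(t)\text{ and }\rho(E_\theta^i,W^i)\le\rho_1\text{ for all }i\in I(t)\}.$$

This set is closed and contains 0. If $\theta\in\Theta$, then (5) gives $\sigma_h^i(E_\theta^i)\ge2\gamma S^i$. It follows that $h^i(y_\theta)<t_i$ and, by Lemma 3, that $\rho(E_\theta^i,W^i)<\rho_1$. Both inequalities are strict, so $\Theta$ is also open in $[0,1/2]$. Hence $1/2\in\Theta$.

(ii) Take $F^i=\{x\}$ for all $i$. We have just seen that $z\in Q_h(t)$. For $E=E^i_{1/2}$ we have $|E|=2^{-p}|V^i|$, so (i) gives $\tilde h^i(V^i)\le t_i-6\gamma S^i|E|^{-1/2}$. Using (5),

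$$h^i(z)\le h^i(E)\le\frac{\tilde h^i(V^i)+\tilde h^i(x)}2+\gamma S^i|E|^{-1/2}\le\frac{t_i+\tilde h^i(x)}2 .$$

(iii) Fix $i$. Let $F^i$ attain $S^i_{\tilde h}(t)$, let $x$ be its centre, and take $F^j=\{x\}$ for $j\ne i$. By (6) and (5),

$$2^{-q}S_{\tilde h}^i(t)\le\sigma_{\tilde h}^i(E^i_{1/2})\le\sigma_h^i(E^i_{1/2})+\gamma S^i\le2S^i.\qquad\square$$

We come to the main result.

**Theorem 2.** Assume (C). There is a constant $K$, depending only on $p$, such that for every program $h_0$ the following assertions hold together with probability at least $1-e^{-\kappa}$.

(i) $\Gamma^{sub}_{n,\kappa}\subset\Gamma_0$, $\ \Psi_0\subset\Psi^{sup}_{n,\kappa}$, and $\Phi^{(l)}_{n,\kappa}\le\Phi_0\le\Phi^{(u)}_{n,\kappa}$.

(ii) If $\Gamma_0\ne\emptyset$ and $\varepsilon:=\lambda(K\beta_{n,\kappa})<\infty$, then

$$\Phi_0-\varepsilon\le\Phi^{(l)}_{n,\kappa}\le\Phi^{(u)}_{n,\kappa}\le\Phi_0+\varepsilon.$$

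The infimum defining $\Phi^{(u)}_{n,\kappa}$ is attained, and each minimizer belongs to

$$\Psi_0^\varepsilon:=\{x\in\Gamma_0:\ h_0^0(x)\le\Phi_0+\varepsilon\}.$$

(iii) Under the assumptions of (ii), $\Psi^{sup}_{n,\kappa}\subset y+2(\Psi_0^\varepsilon-y)$, where $y$ is the centroid of $\Psi_0^\varepsilon$.

**Proof.** Fix anchors $H^i$ of $h_0$. They do not depend on the data. By (C), with probability at least $1-e^{-\kappa}$, the program $h_0$ satisfies (3) with these anchors. We argue on this event. Assertion (i) is immediate.

For (ii) and (iii) write $S^i(t)=S^i_{h_0}(t)$ and $t^*=(\Phi_0+\varepsilon,0,\dots,0)$. A solution of the tightened program with $\delta=K\beta$, together with its windows, shows that

$$S^i(t)\ge K\beta\qquad\text{for all }t\ge t^*,\ i\in I(t).\tag{7}$$

Let $\tilde h$ be any accepted program, with anchors $\tilde H^i$, and put $r_i=\rho(H^i,\tilde H^i)$. These numbers are finite, but so far we have no bound for them. Applying (3) to both programs gives

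$$|E|^{1/2}|h_0^i(E)-\tilde h^i(E)|\le\beta\big(2+r_i+2\rho(E,H^i)\big).\tag{8}$$

Choose $c_2\ge2/\gamma$, and then $K\ge c_2$, so large that

$$2+2\rho_1+2c_1(1+\log u)\le\gamma u/2\qquad\text{for }u\ge c_2,\tag{9}$$

$$c_2\big(1+2c_1(1+\log(2^{q+1}u))\big)\le\gamma u\qquad\text{for }u\ge K.\tag{10}$$

Call $t\in T$, $t\ge t^*$, *good* if $S^i(t)\ge c_2\beta(1+r_i)$ for all $i\in I(t)$. Our aim is to show that $t^*$ is good.

*Step 1. At a good $t$, Lemma 4 applies to $h_0$ and $\tilde h$.* Put $u_i=S^i(t)/\beta$. A window $W^i$ of maximal signal lies in $\mathcal A^i_{h_0}(t)$, so $H^i$ lies in this set too. By Lemma 3, $\rho(W^i,H^i)\le c_1(1+\log u_i)$. For $\rho(E,W^i)\le\rho_1$, the right side of (8) is therefore at most

$$\beta\big(r_i+2+2\rho_1+2c_1(1+\log u_i)\big)\le\beta\gamma u_i.$$

Here we used (9) and $r_i\le\gamma u_i/2$. This is (5).

*Step 2. At a good $t$, the anchors are close.* Since $\gamma S^i(t)\ge\beta$, the window $V^i$ of Lemma 4(i) belongs to both $\mathcal A^i_{h_0}(t)$ and $\mathcal A^i_{\tilde h}(t)$. These sets therefore contain $H^i$ and $\tilde H^i$, respectively. We apply Lemma 3 to each program and use Lemma 4(iii):

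$$r_i\le\rho(H^i,V^i)+\rho(V^i,\tilde H^i)\le2c_1\big(1+\log(2^{q+1}u_i)\big).$$

With (7) and (10), this improves the defining inequality of a good vector by the factor $\gamma$:

$$\gamma S^i(t)\ge c_2\beta(1+r_i),\qquad i\in I(t).\tag{11}$$

*Step 3. A good $t$ can be lowered.* Let $t'\in T$ satisfy $t^*\le t'\le t$, $I(t')=I(t)$, and $t_i'\ge t_i-\beta$ for $i\in I(t)$. Since $|V^i|\le1$,

$$\sigma_{h_0}^i(V^i,t')\ge2\gamma S^i(t)-\beta\ge\gamma S^i(t)>0.$$

Thus the common centre of the $V^i$ lies in $Q_{h_0}(t')$, and $S^i(t')\ge\gamma S^i(t)$. By (11), $t'$ is good.

*Step 4. The vector $t^*$ is good.* For large $\tau$ the vector $(\infty,\tau,\dots,\tau)$ is good, because the signals of the windows used for (7) tend to infinity. Finitely many applications of Step 3 show that $(\infty,0,\dots,0)$ is good.

For $s\ge\max_Dh_0^0$, replacing the first component by $s$ changes neither $Q_{h_0}$ nor the signals of the constraints. The signal of the objective tends to infinity with $s$. Hence $(s,0,\dots,0)$ is good for large $s$. Finitely many further applications of Step 3 lead to $t^*$.

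*Step 5. Conclusion.* We apply Lemma 4 at $t^*$, where $Q_{h_0}(t^*)=\Psi_0^\varepsilon$. Its centroid $y$ does not depend on $\tilde h$. By part (i) of the lemma, $y\in\Gamma(\tilde h)$ and $\tilde h^0(y)\le\Phi_0+\varepsilon$ for every accepted $\tilde h$. Consequently $y\in\Gamma^{sub}_{n,\kappa}$ and $\Phi^{(u)}_{n,\kappa}\le\Phi_0+\varepsilon$.

The infimum is attained, since it is that of a lower semicontinuous function on a nonempty compact set. Each minimizer lies in $\Psi_0^\varepsilon$ because $h_0$ is accepted.

Finally, let $x\in\Psi(\tilde h)$. Then $x\in Q_{\tilde h}(t^*)$. By part (ii) of the lemma, $z=(x+y)/2\in\Psi_0^\varepsilon$ and

$$\Phi_0\le h_0^0(z)\le\tfrac12\big(\Phi_0+\varepsilon+\Phi(\tilde h)\big).$$

Hence $\Phi(\tilde h)\ge\Phi_0-\varepsilon$, and $x=y+2(z-y)$. This proves (ii) and (iii). □

Combining the two theorems, we obtain optimality at each instance. We also identify $\lambda$ with the local modulus of continuity

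$$\omega(\delta):=\sup\{|\Phi(h)-\Phi_0|:\ h\text{ a program},\ \|h-h_0\|\le\delta\}.$$

**Corollary.** Let $\Gamma_0\ne\emptyset$.

(i) In (W), let $n'\ge2(Kc_0b)^2\big(1+\kappa^{-1}\log(m+1)\big)n$. The interval $[\Phi^{(l)}_{n',\kappa},\Phi^{(u)}_{n',\kappa}]$ has length at most $2\lambda(\delta_{n,\kappa})$ with probability at least $1-e^{-\kappa}$. Every interval which is universal at level $\kappa$ for sample size $n$ has length at least $\lambda(\delta_{n,\kappa})$ with probability at least $1-e^{-\kappa}-e^{-\kappa/4}$.

(ii) For all $\delta>0$ we have $\lambda(\delta/b)\le\omega(\delta)\le\lambda(K\delta)$.

**Proof.** (i) The choice of $n'$ gives $K\beta_{n',\kappa}\le\delta_{n,\kappa}$, so Theorem 2 yields the first assertion. For the second, apply Theorem 1(ii) to the upper endpoint and use coverage for the lower endpoint.

(ii) The first inequality is Theorem 1(i). If $\|h-h_0\|\le\delta$, the Cauchy–Schwarz inequality gives (8) for $\tilde h=h$ and $\beta=\delta$, with any anchors. Acceptance entered the comparison of $h_0$ and $\tilde h$ only through (8). Hence $|\Phi(h)-\Phi_0|\le\lambda(K\delta)$. □

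The competing interval in (i) may be designed for the particular program $h_0$, as long as it remains universal.

**Example 1.** Fix a program with a solution $x^*$ in the interior of $D$ and a point $\bar x\in Q_0$ at which all constraints are strict. Suppose that $(h_0^i)^{[\delta]}\le h_0^i+e(\delta)$ near $x^*$ for all $i$, with $e(\delta)\to0$. Moving from $x^*$ towards $\bar x$ by a multiple of $e(\delta)$ shows that $\lambda(\delta)=O(e(\delta))$.

A ball of radius $r$ always gives $e=O(r+\delta r^{-p/2})$. Under the assumption in the second row below, an ellipsoid with $k$ axes of length $r$ and the others of fixed length gives $e=O(r^2+\delta r^{-k/2})$. For fixed $\kappa$, one and the same interval therefore attains the following rates.

| Behavior of each $h_0^i$ near $x^*$ | Length |
|---|---|
| convex | $O(n^{-1/(p+2)})$ |
| affine plus a $C^{1,1}$ function of at most $k$ unknown linear forms | $O(n^{-2/(k+4)})$ |
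| affine | $O(n^{-1/2})$ |

**Example 2.** The term $\log(m+1)$ cannot be omitted. In (W), let $Q_0=D$, $h_0^0=0$ and $h_0^j=-a$ for $j\ge1$, where $8na^2=\log m$. Replace one constraint function, chosen at random, by $+a$. By (2), this mixture of infeasible programs is within total variation distance $m^{-1/4}$ of $P_{h_0}$. Every universal upper bound is thus infinite under $h_0$ with probability at least $1-e^{-\kappa}-m^{-1/4}$. On the other hand, John's theorem shows that $\lambda(\delta)<\infty$ for $\delta\le p^{-p/2}\sqrt{(\log m)/(8n)}$.

## 5 Estimation of the Solution Set

Theorem 2(iii) gives $\operatorname{diam}\Psi^{sup}_{n,\kappa}\le2\operatorname{diam}\Psi_0^\varepsilon$. Suppose that $\Psi_0=\{x^*\}$ and $h_0^0(x)-\Phi_0\ge\mu(|x-x^*|)$ on $\Gamma_0$, for an increasing bijection $\mu$ of $[0,\infty)$. Then the confidence set lies within distance $3\mu^{-1}(\varepsilon)$ of $x^*$, although its construction does not use the growth function $\mu$.

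Without constraints, Theorem 2(iii) is optimal up to a dilation.

**Theorem 3.** In (W), let $m=0$ and $Q_0=D$, and put $\varepsilon_0=\lambda(\delta_{n,\kappa})$. Every superset for $\Psi_0$ which is universal at level $\kappa$ contains $\Psi_0^{\varepsilon_0}$ with probability at least $1-e^{-\kappa/4}$. With probability at least $1-e^{-\kappa}$, the set $\Psi^{sup}_{n,\kappa}$ lies in a homothetic copy of $\Psi_0^{\varepsilon_0}$ whose ratio depends only on $p$.

**Proof.** The constant $\Phi_0+\varepsilon_0$ is an affine minorant of the tightened objective. By (1), the function $\max\{h_0^0,\Phi_0+\varepsilon_0\}$ is within $b\delta_{n,\kappa}$ of $h_0^0$, and its solution set is $\Psi_0^{\varepsilon_0}$. The first assertion follows as in Theorem 1(ii).

For $m=0$ and $a\ge1$, the definition gives $\lambda(a\delta)\le a\lambda(\delta)<\infty$. Convexity gives $\Psi_0^{a\varepsilon_0}\subset x^*+a(\Psi_0^{\varepsilon_0}-x^*)$ for $x^*\in\Psi_0$. Now apply Theorem 2(iii). □

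With an estimated constraint, the solution set behaves differently from the optimal value. No universal procedure attains its local modulus of continuity at every program.

**Theorem 4.** In (W), let $p=2$, $m=1$ and $Q_0=D=[-\frac12,\frac12]^2$. For all $n$, $\kappa\ge2$ and $a\ge1$ there are a program $h_0$ with $\Psi_0=\{0\}$ and a number $R>0$ with the following properties.

(i) All solutions of all programs $h$ with $\|h-h_0\|\le a/\sqrt n$ have norm at most $R$.

(ii) Every superset for $\Psi_0$ which is universal at level $\kappa$ has, under $h_0$, diameter at least $aR$ with probability at least $1-3e^{-\kappa}$.

**Proof.** Rescaling the functions, we may take $n=1$. Let $N$ be a large integer, put $u=(N^8x_1,N^6x_2)$, and define

$$h_0^0(x)=N^7\varphi(u),\qquad\varphi(u)=\tfrac12\big((u_1-N^3)^2+u_2^2\big),\qquad h_0^1(x)=N^6x_1.$$

Then $\Psi_0=\{0\}$. The $L^2(dx)$ norm of a perturbation of $h_0^0$ equals the $L^2(du)$ norm of the corresponding perturbation of $\varphi$. In this proof, $O(\cdot)$ may depend on $a$.

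(i) A convex function with bounded $L^2$ norm on a disc of fixed radius has bounded value and subgradients at the centre. We apply this to $h^1-h_0^1$ on discs of radius $1/4$. We also apply it, on unit discs in the variable $u$, to $N^{-7}h^0$ minus a tangent plane of $\varphi$. On $D'=[-\frac14,\frac14]^2$ we obtain $h^1=N^6x_1+O(1)$, and all subgradients $v$ of $h^0$ and $w$ of $h^1$ satisfy

$$v=\big(N^{15}(u_1-N^3+O(1)),\ N^{13}(u_2+O(1))\big),\qquad w=\big(N^6+O(1),\ O(1)\big).$$

Let $x$ solve the program $h$ restricted to $D'$. For large $N$ Slater's condition holds. Hence $v+\alpha w+\nu=0$ for suitable subgradients, a multiplier $\alpha\ge0$ with $\alpha h^1(x)=0$, and a vector $\nu$ in the normal cone of $D'$ at $x$.

Feasibility gives $u_1\le O(N^2)$, so $v_1<0$ and $\nu_1\le0$. Thus $\alpha>0$, the constraint is active, and $|x_1|=O(N^{-6})$. It follows that $\nu_1=0$ and $\alpha=O(N^{12})$. Since $\nu_2u_2\ge0$, the second component of the equation yields $|u_2|=O(1)$.

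All restricted solutions therefore have norm at most some $R=O(N^{-6})$. As they are interior to $D'$, convexity shows that they are exactly the solutions on $D$.

(ii) Fix a smooth function $\chi$ supported in the unit disc, with $\|\nabla^2\chi\|\le1/2$, $\int\chi^2\le1$ and $\chi_0:=\partial_2\chi(0)>0$. Let $L=(\frac12\log N)^{1/6}$. For $k=1,\dots,N$, define $h_k$ by replacing $\varphi$ and $h_0^1$ by

$$\varphi_k(u)=\varphi(u)+L^2\chi\big(u/L+(2k,0)\big),\qquad h_k^1=h_0^1+2LkN^{-2}.$$

These are convex programs. For large $N$ we have $\partial_1\varphi_k<0$ on the constraint set, so the solution lies on the line $u_1=-2Lk$. On this line $\partial_2\varphi_k=\chi_0L$ at $u_2=0$, and $\frac12\le\partial_2^2\varphi_k\le\frac32$. Hence the solution satisfies $|x_2|\ge\frac23\chi_0LN^{-6}$.

The perturbations of the objective are orthogonal and have squared norms at most $\frac12\log N$. Those of the constraint have norms at most $2L/N$. By (2), the likelihood ratio of the uniform mixture of the $P_{h_k}$ with respect to $P_{h_0}$ has second moment at most

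$$e^{4L^2/N^2}(1+N^{-1/2}),$$

which tends to 1. The total variation distance therefore tends to 0.

Under $h_0$, a universal superset thus contains both 0 and a point of norm at least $\frac23\chi_0LN^{-6}$, with probability at least $1-2e^{-\kappa}-o(1)$. Since $L\to\infty$ and $R=O(N^{-6})$, assertion (ii) holds for large $N$. □

We do not determine the optimal diameter for solution sets under estimated constraints.
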